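\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vz}{\bm{z}}
\newcommand{\up}[2]{{\bm{#1}^{(#2)}}}
\newcommand{\bv}{\bar{\bm{v}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mX}{\mathbf{X}}
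\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mS}{\mathbf{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp and dimension-free generalization bounds for OPTQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The OPTQ algorithm rounds the weights of a neural network using a calibration dataset and a regularization parameter $\lambda$. For data in the ball of radius $R$ in $\R^N$, George and Saab proved that, with probability $1-\epsilon$, the generalization error is at most $(1-\sqrt{2\theta})^{-1}$ times the regularized calibration error, provided $\theta=R^2\log(N/\epsilon)/\lambda<1/2$. We improve this in two ways. First, we replace the factor by $\theta/(1-e^{-\theta})$, for every $\lambda>0$ and under a moment condition in place of boundedness. This factor is optimal up to a lower-order change in the logarithm. Second, for stochastic OPTQ we remove the dimension altogether: once $\lambda\gtrsim R^2\log(2/\epsilon)$, the factor is $1+O(R^2\log(2/\epsilon)/\lambda)$. We also show that deterministic OPTQ admits no such bound, even for a weight vector fixed before the data are drawn.
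\end{abstract}

\section{Introduction}

Post-training quantization reduces the cost of a trained neural network by moving its weights onto a coarse grid. A widely used method is OPTQ, also called GPTQ \citep{frantar}. It rounds one coordinate at a time and adjusts the remaining coordinates to preserve the output on a calibration dataset. Its error on that dataset was analyzed by \citet{quip} and \citet{zhang}. Guarantees on unseen data were obtained for a different, discrepancy-based method by \citet{discquant}, and for OPTQ by \citet{gs}.

The main theorem of \citet{gs} concerns a matrix $\mX\in\R^{m\times N}$ whose rows are independent copies of a vector $\vx$ with $\|\vx\|\le R$. If $\lambda>2R^2\log(N/\epsilon)$, then with probability at least $1-\epsilon$ every error vector $\vr$ satisfies
\begin{equation}\label{eq:gs}
\ev_{\vx}|\vx^\T\vr|^2\le\left(1-\sqrt{\frac{2R^2\log(N/\epsilon)}{\lambda}}\right)^{-1}\frac{\|\mX\vr\|^2+\lambda\|\vr\|^2}{m}.
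\end{equation}
This yields a bound with the same factor for deterministic and for stochastic OPTQ, and we know of no later improvement. It leaves two questions. What is the correct factor in \eqref{eq:gs}? And does OPTQ itself need regularization that grows with the dimension? We answer both. The answer to the second depends on the rounding rule: deterministic OPTQ needs the logarithm of the dimension, and stochastic OPTQ does not.

Two neighboring lines of work are relevant. The first is matrix concentration. Inequalities with an intrinsic dimension \citep{hkz12,minsker,mtr} allow $N$ to be replaced by an effective dimension, as in the analysis of ridge regression by \citet{hkz14}, but the logarithm of that dimension remains. Our sharp form of \eqref{eq:gs} is a short application of the matrix Laplace transform method of \citet{tropp12}. The exponential we use appears in the Chernoff bound for adapted sequences of \citet{tropp11}, and the device of subtracting a linear term from it is due to \citet{hkz12}. The gain over \eqref{eq:gs} comes from applying the method without first whitening the data.

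The second line of work is algorithmic stability. The update directions of OPTQ solve ridge regression problems, and leave-one-out arguments bound the risk of ridge regression with no logarithm \citep{vz,mr}. These are the closest precedents for our dimension-free result. \citet{vz} also use the coupon collector problem to show that constrained least squares does pay a logarithm, and our lower bounds rest on the same phenomenon. The ridge bounds in both papers hold in expectation, and both papers note the difficulty of obtaining deviation bounds by such arguments. Deviation bounds are available under uniform stability \citep{kz}, recently with no logarithm of the sample size \citep{nn1,nn2}. They carry an additive worst-case stability term, whereas we need a bound relative to the calibration error, with $\lambda$ independent of $m$. Our main technical contribution is a leave-$k$-out inequality, proved by an expansion over rooted forests, which gives such a bound for every moment.

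\subsection{Notation}

Vectors are bold lowercase letters and matrices are bold uppercase letters. Subscripts select coordinates, superscripts in parentheses index families, and $\up{e}{i}$ is a standard basis vector. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the Loewner order. For $\mA\succeq0$ we set $\|\vu\|_{\mA}^2=\vu^\T\mA\vu$. For a real random variable, $\|Z\|_{L^k}=(\ev|Z|^k)^{1/k}$. A subscript on $\ev$ names the variable being averaged.

\section{Setting}

We quantize $\vw\in\R^N$ to $\vq\in(\delta\Z)^N$ and put $\vr=\vq-\vw$. As in \citet{gs}, the alphabet is infinite, so no clipping occurs. The rows $\up{x}{1},\dots,\up{x}{m}$ of $\mX$ are i.i.d.\ copies of $\vx$, and $\lambda>0$ is fixed before they are drawn. Define
\[
\mS=\ev[\vx\vx^\T],\qquad \mM=m\mS,\qquad \mH=\mX^\T\mX+\lambda\mI.
\]
The generalization error is $\ev_{\vx}|\vx^\T\vr|^2=\|\vr\|_{\mM}^2/m$.

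\subsection{OPTQ}

Let $V_i=\up{e}{i}+\operatorname{span}\{\up{e}{j}:j>i\}$, and set
\[
\up{v}{i}=\argmin_{\vv\in V_i}\|\vv\|_{\mH}^2,\qquad d_i=\|\up{v}{i}\|_{\mH}^2,\qquad D=\sum_{i=1}^Nd_i.
\]
In the notation of \citet{gs}, $D=\sum_i\|\mP_{>i}^\perp\tilde{\mX}_i\|^2$. Since $\up{e}{i}\in V_i$, we have $D\le\tr\mH$.

OPTQ starts from $\up{w}{1}=\vw$. At step $i$ it rounds the \emph{working value} $\vw^{(i)}_i$ to $\vq_i\in\delta\Z$ and sets
\[
\alpha_i=\vq_i-\vw^{(i)}_i,\qquad \up{w}{i+1}=\up{w}{i}+\alpha_i\up{v}{i}.
\]
Thus $\vr=\sum_i\alpha_i\up{v}{i}$. Deterministic OPTQ rounds to the nearest grid point, so $|\alpha_i|\le\delta/2$. Stochastic OPTQ rounds without bias to one of the two adjacent grid points. In that case, given $\mX$, the $\alpha_i$ are martingale differences with $|\alpha_i|\le\delta$ and $\ev_\alpha\alpha_i^2\le\delta^2/4$.

The optimality condition for $\up{v}{i}$ is $(\mH\up{v}{i})_j=0$ for $j>i$. It gives
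\begin{equation}\label{eq:orth}
\Big\|\sum_i\alpha_i\up{v}{i}\Big\|_{\mH}^2=\sum_i\alpha_i^2d_i,
\qquad
\|\vu\|_{\mH}^2=d_i+\|\vu-\up{v}{i}\|_{\mH}^2\quad(\vu\in V_i).
\end{equation}
The first identity is the calibration error formula of \citet{zhang}. The same condition shows that $\up{w}{i}-\vw$ minimizes $\|\vu\|_{\mH}^2$ subject to $\vu_j=\vr_j$ for all $j<i$. These facts hold for any positive definite matrix in place of $\mH$.

\section{Main results}

We start with the comparison that applies to every quantizer. Define
\[
\kappa(\theta)=\frac{\theta}{1-e^{-\theta}},\qquad \kappa(0)=1,\qquad
N_\lambda=\tr\big(\mM(\mM+\lambda\mI)^{-1}\big).
\]
The function $\kappa$ is increasing, satisfies $1+\theta/2\le\kappa(\theta)\le1+\theta$, and equals $1+\theta/2+O(\theta^2)$ near zero. The effective dimension $N_\lambda$ is at most $\min\{\rank\mS,\ m\tr\mS/\lambda\}$.

\begin{theorem}\label{thm:uniform}
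Suppose that
\begin{equation}\label{eq:moment}
\ev\big[\|\vx\|^2\vx\vx^\T\big]\preceq R^2\mS,
\end{equation}
as is the case when $\|\vx\|\le R$ almost surely. Fix $\lambda>0$ and $\epsilon\in(0,1)$, and put
\[
\ell=\log(1+N_\lambda/\epsilon),\qquad t=\min\{\log(N/\epsilon),\ \ell+\log(2+2\ell)\}.
\]
With probability at least $1-\epsilon$, every $\vr\in\R^N$ satisfies
\begin{equation}\label{eq:uniform}
\ev_{\vx}|\vx^\T\vr|^2\le\kappa\!\left(\frac{R^2t}{\lambda}\right)\frac{\|\mX\vr\|^2+\lambda\|\vr\|^2}{m}.
\end{equation}
\end{theorem}

This factor is strictly smaller than the one in \eqref{eq:gs} wherever the latter is defined, and its excess over $1$ has order $1/\lambda$ instead of $1/\sqrt\lambda$. At $\lambda=4.5R^2\log(N/\epsilon)$, for example, it is below $1.12$, while \eqref{eq:gs} gives $3$. Condition \eqref{eq:moment} is familiar from \citet{bm}. It covers unbounded data, such as centered Gaussian vectors with $R^2=3\tr\mS$. Combining the theorem with \eqref{eq:orth} gives the following.

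\begin{corollary}\label{cor:optq}
In the setting of Theorem~\ref{thm:uniform}, with probability at least $1-\epsilon$ over $\mX$, the output of OPTQ satisfies, for every $\vw$,
\[
\ev_{\vx}|\vx^\T\vw-\vx^\T\vq|^2\le\kappa\!\left(\frac{R^2t}{\lambda}\right)\frac{C\delta^2D}{m},
\]
with $C=1/4$ under deterministic rounding and $C=1$ under stochastic rounding.
\end{corollary}

The function $\kappa$ is the correct one at every level of regularization.

\begin{proposition}\label{prop:sharp}
Let $N\ge1$, $\epsilon\in(0,1/2]$ and $L=\log(N/\epsilon)$, and suppose $t_-=L-4\sqrt L-6$ is positive. For all $\lambda,R>0$ there are a sample size $m$ and a distribution with $\|\vx\|\le R$ such that, with probability greater than $\epsilon$, inequality \eqref{eq:uniform} with $t_-$ in place of $t$ fails for some $\vr$.
\end{proposition}

Theorem~\ref{thm:uniform} and Proposition~\ref{prop:sharp} are proved in Appendix~\ref{app:uniform}. By the proposition, any substantial further gain must use the structure of the quantizer. Our second main result does this for stochastic OPTQ. Put
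\[
G=\sum_{i=1}^N\|\up{v}{i}\|_{\mM}^2.
\]
The quantity $G/m$ is the test error reported in the experiments of \citet{gs}. Orthogonality of martingale differences gives $\ev_\alpha\|\vr\|_{\mM}^2\le\delta^2G/4$.

\begin{theorem}\label{thm:free}
Suppose $\|\vx\|\le R$ almost surely. For all $m$, $N$, $\lambda>0$ and every integer $k\ge1$,
\begin{equation}\label{eq:ratio}
\|G/D\|_{L^k}\le(1+kR^2/\lambda)^5.
\end{equation}
Moreover, fix $\epsilon\in(0,1)$ and put
\[
\theta=\frac{R^2\lceil\log(2/\epsilon)\rceil}{\lambda},\qquad
\Gamma(\theta)=\min\{e(1+\theta)^5,\ (1+90\theta)^5\}.
\]
With probability at least $1-\epsilon$ over $\mX$ we have $G\le\Gamma(\theta)D$. On this event, stochastic OPTQ satisfies, for every $\vw$,
\begin{equation}\label{eq:free}
\ev_\alpha\ev_{\vx}|\vx^\T\vw-\vx^\T\vq|^2\le\Gamma(\theta)\,\frac{\delta^2D}{4m}.
\end{equation}
\end{theorem}

The factor $\Gamma(\theta)$ does not involve $N$, $m$ or any effective dimension. For $\theta\le1$ it is $1+O(\theta)$, and this order is optimal. To see this, take $N=1$ and $\vw=\delta/2$ in Proposition~\ref{prop:sharp}. Then $|\vr|=\delta/2$ and $D=\mH$, so any valid factor in \eqref{eq:free} is at least $1+(\frac12-o(1))\theta$ as $\epsilon\to0$.

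A dimension-free bound also holds with high probability over the rounding.

\begin{corollary}\label{cor:joint}
Suppose $\|\vx\|\le R$ almost surely, let $k=\lceil\log(4/\epsilon)\rceil$, and let $\lambda\ge400kR^2$. For each $\vw$, with probability at least $1-\epsilon$ over $\mX$ and the rounding together, stochastic OPTQ satisfies
\[
\ev_{\vx}|\vx^\T\vw-\vx^\T\vq|^2\le\left(1+\frac{23kR}{\sqrt\lambda}\right)^3\frac{\delta^2D}{m}.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:free}. Our last theorem, proved in Appendix~\ref{app:det}, shows that they have no analogue for deterministic rounding.

\begin{theorem}\label{thm:det}
There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$ be a power of two, $N=p^{10}+2p$, $R,\delta>0$ and $\lambda\ge R^2p^{-1/4}$. There are a fixed $\vw\in\R^N$, a sample size $m$, and a distribution with $\|\vx\|\le R$ and $\rank\mS\le3p$ such that, with probability at least $1/3$, deterministic OPTQ satisfies
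\[
\ev_{\vx}|\vx^\T\vw-\vx^\T\vq|^2\ge\frac{R^2\log p}{(1+3/p)\lambda}\cdot\frac{\delta^2D}{4m}.
\]
\end{theorem}

For fixed $\lambda$, $R$ and $\epsilon$, the factor that Corollary~\ref{cor:optq} gives on these examples is at most $(1+o(1))R^2\log(p)/\lambda$, since $N_\lambda\le3p$. Deterministic OPTQ therefore attains that corollary asymptotically, including its leading constant. To guarantee a bounded factor at a fixed confidence level, deterministic OPTQ needs $\lambda$ of order $R^2\log N$, while order $R^2$ suffices for stochastic OPTQ.

\begin{remark}
The obstruction disappears on averaging over the weights. If $\vw$ is uniform modulo $(\delta\Z)^N$ and independent of $\mX$, then each working value is uniform modulo $\delta$ given $\mX$ and the earlier steps. The $\alpha_i$ of deterministic OPTQ are then i.i.d.\ uniform on $[-\delta/2,\delta/2]$. Its average error is $\delta^2G/(12m)$, to which Theorem~\ref{thm:free} applies.
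\end{remark}

\section{Choosing \texorpdfstring{$\lambda$}{lambda}}

\citet{gs} select $\lambda$ by locating the minimizer of their bound. We repeat their calculation with the sharp factor.

\begin{proposition}
Fix $\mX$ and let $a=R^2\log(N/\epsilon)$. The function $\lambda\mapsto\kappa(a/\lambda)D(\lambda)$ is nondecreasing for
\[
\lambda\ge\frac a2+\sqrt{\frac{a\|\mX\|_{\mathrm F}^2}{2N}}.
\]
\end{proposition}

\begin{proof}
Put $b=\|\mX\|_{\mathrm F}^2/N$. The variational definition of $d_i$ gives $D'(\lambda)=\sum_i\|\up{v}{i}\|^2\ge N$, and $D\le\tr\mH=N(\lambda+b)$. Also $(\log\kappa)'(s)=(1+s-\kappa(s))/s\le1/2$. The logarithmic derivative of our function is thus at least $1/(\lambda+b)-a/(2\lambda^2)$, which is nonnegative in the stated range.
\end{proof}

If we follow \citet{gs} in replacing $R^2$ by $\|\mX\|_{\mathrm F}^2/m$ and dropping logarithms, this suggests the scaling
\[
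\lambda\asymp\frac{\|\mX\|_{\mathrm F}^2}{\sqrt{m\min\{m,N\}}}
\qquad\text{in place of their}\qquad
\frac{\|\mX\|_{\mathrm F}^2}{m^{1/3}\min\{m,N\}^{2/3}}.
\]
The two agree for $m\le N$, and ours is smaller by the factor $(m/N)^{1/6}$ for $m>N$. This last step is a heuristic, and we have not tested it experimentally.

\section{Conclusion}

We determined the factor by which regularized calibration error controls generalization error uniformly over all error vectors. Deterministic OPTQ can incur the logarithm of the dimension in this factor, while stochastic OPTQ satisfies a dimension-free bound of optimal order for $\theta\le1$. The constants in Theorem~\ref{thm:free} are not optimized, so Corollary~\ref{cor:optq} may be numerically better in moderate dimension. We do not know the best dimension-free factor for large $\theta$, where our lower bound is linear and our upper bound has degree five.

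\begin{thebibliography}{99}
\bibitem[Bach and Moulines(2013)]{bm}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.

\bibitem[Chee et~al.(2023)]{quip}
J.~Chee, Y.~Cai, V.~Kuleshov, and C.~De~Sa. QuIP: 2-bit quantization of large language models with guarantees. \emph{NeurIPS}, 2023.

\bibitem[Chee et~al.(2025)]{discquant}
J.~Chee, A.~Backurs, R.~Heck, L.~Zhang, J.~Kulkarni, T.~Rothvoss, and S.~Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.

\bibitem[Frantar et~al.(2023)]{frantar}
E.~Frantar, S.~Ashkboos, T.~Hoefler, and D.~Alistarh. OPTQ: Accurate quantization for generative pre-trained transformers. \emph{ICLR}, 2023.

\bibitem[George and Saab(2026)]{gs}
E.~George and R.~Saab. Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560, 2026.

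\bibitem[Hsu et~al.(2012)]{hkz12}
D.~Hsu, S.~M. Kakade, and T.~Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem[Hsu et~al.(2014)]{hkz14}
D.~Hsu, S.~M. Kakade, and T.~Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.}, 14:569--600, 2014.

\bibitem[Klochkov and Zhivotovskiy(2021)]{kz}
Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. \emph{NeurIPS}, 2021.

\bibitem[Martinez-Taboada and Ramdas(2026)]{mtr}
D.~Martinez-Taboada and A.~Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

\bibitem[Minsker(2017)]{minsker}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127:111--119, 2017.

\bibitem[Mourtada and Rosasco(2022)]{mr}
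J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Nguyen-Cung and Nguyen(2026a)]{nn1}
T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem[Nguyen-Cung and Nguyen(2026b)]{nn2}
T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Tropp(2011)]{tropp11}
J.~A. Tropp. User-friendly tail bounds for matrix martingales. ACM Report 2011-01, Caltech, 2011.

\bibitem[Tropp(2012)]{tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2020)]{vz}
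T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

\bibitem[Zhang et~al.(2025)]{zhang}
H.~Zhang, S.~Zhang, I.~Colbert, and R.~Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:uniform} and Proposition~\ref{prop:sharp}}\label{app:uniform}

In all appendices we take $R=1$, which is achieved by replacing $\vx$ with $\vx/R$ and $\lambda$ with $\lambda/R^2$. We use the following consequence of Lieb's concavity theorem.

\begin{theorem}[{\citealp[Lemma 3.4]{tropp12}}]\label{thm:lieb}
For a finite sequence of independent random self-adjoint matrices $\mA^{(j)}$,
\[
\ev\tr\exp\Big(\sum_j\mA^{(j)}\Big)\le\tr\exp\Big(\sum_j\log\ev\exp\mA^{(j)}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
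Put $s=t/\lambda$ and $\mY=s\big(\mM/\kappa(s)-\mX^\T\mX\big)$. Inequality \eqref{eq:uniform} holds for all $\vr$ exactly when $\mY\preceq t\mI$. Let $\pi$ be the probability that this fails.

Since $\vx\vx^\T$ has rank at most one,
\[
\exp(-s\vx\vx^\T)=\mI-\frac{s\,\vx\vx^\T}{\kappa(s\|\vx\|^2)}.
\]
The function $1/\kappa(y)=\int_0^1e^{-uy}\,du$ is convex and decreasing. For $\vu$ with $\|\vu\|_{\mS}>0$, reweight the law of $\vx$ by the density $|\vx^\T\vu|^2/\|\vu\|_{\mS}^2$. By \eqref{eq:moment}, $\|\vx\|^2$ has mean at most $1$ under the new law, so Jensen's inequality gives
\[
\ev\frac{|\vx^\T\vu|^2}{\kappa(s\|\vx\|^2)}\ge\frac{\|\vu\|_{\mS}^2}{\kappa(s)}.
\]
This is trivial when $\|\vu\|_{\mS}=0$. Using $\log\mA\preceq\mA-\mI$, we obtain $\log\ev\exp(-s\vx\vx^\T)\preceq-s\mS/\kappa(s)$. Apply Theorem~\ref{thm:lieb} to the constant matrix $s\mM/\kappa(s)$ and the $m$ matrices $-s\up{x}{j}\up{x}{j}^\T$. By monotonicity of the trace exponential,
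\begin{equation}\label{eq:laplace}
\ev\tr e^{\mY}\le N.
\end{equation}
Hence $\pi\le Ne^{-t}$, which settles the case $t=\log(N/\epsilon)$.

For the other case, let $\psi(y)=e^y-(1+y)_+$. This function is nonnegative, and it is increasing on $[0,\infty)$. The map $\mA\mapsto\tr\mA_+=\max_{0\preceq\mB\preceq\mI}\tr(\mA\mB)$ is convex and monotone, and $\ev\mY\succeq-s\mM$. If $\mu_1,\dots,\mu_N$ are the eigenvalues of $\mM$, then \eqref{eq:laplace} yields
\[
\ev\tr\psi(\mY)\le N-\tr(\mI-s\mM)_+=\sum_j\min\{1,t\mu_j/\lambda\}\le(1+t)N_\lambda.
\]
The last step uses $(1+y)\min\{1,ty\}\le ty+y$ for $y\ge0$. By Markov's inequality,
\[
\pi\le\frac{(1+t)N_\lambda}{e^t-1-t}.
\]
For $t=\ell+\log(2+2\ell)$ we have $1+t\le2+2\ell$. Therefore $e^t\ge(1+t)(1+N_\lambda/\epsilon)$, and $\pi\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $s=t_-/\lambda$ and $\eta=(1+\sqrt{1+t_-})^2$, so that $\eta-2\sqrt\eta=t_-$. Choose $\mu>0$ with $\mu e^{-s}(e^s-1-s)=\eta$. For $m\ge N\mu$, let $\vx$ equal each $\up{e}{j}$ with probability $\mu/m$, and $0$ otherwise. Then $\mM=\mu\mI$, and $\mX^\T\mX$ is diagonal. As $m\to\infty$, its diagonal converges in law to independent Poisson variables $Z_1,\dots,Z_N$ of mean $\mu$. In terms of these counts, the inequality fails at $\vr=\up{e}{j}$ exactly when
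\[
Y_j:=(1-e^{-s})\mu-sZ_j>t_-.
\]

Let $Q$ be the law with density $e^{Y_j}$ relative to the law of $Z_j$. It is the Poisson law of mean $\mu e^{-s}$. Under $Q$, the variable $Y_j$ has mean $\eta$ and variance $s^2\mu e^{-s}\le2\eta$. Chebyshev's inequality gives $Q(|Y_j-\eta|<2\sqrt\eta)\ge1/2$. Since $\eta+2\sqrt\eta=t_-+4+4\sqrt{1+t_-}\le L-2$, we get
\[
\prob[Y_j>t_-]\ge\tfrac12e^{-\eta-2\sqrt\eta}\ge2\epsilon/N.
\]
The limiting failure probability is at least $1-e^{-2\epsilon}>\epsilon$. Any sufficiently large $m$ therefore works.
\end{proof}

\section{Proof of Theorem~\ref{thm:free} and Corollary~\ref{cor:joint}}\label{app:free}

Fix an integer $k\ge1$ and put $\theta=k/\lambda$ and $n=m+k$. The $k$-th power of a generalization error is an average over $k$ fresh test points. We will add these points to the sample and bound the effect of deleting any $k$ of the $n$ points.

Let $\mX^+$ have rows $\up{x}{1},\dots,\up{x}{n}$ in the unit ball, the first $m$ of which form $\mX$. A superscript $+$ marks quantities computed from $\mX^+$. Since $\mH\preceq\mH^+\preceq\mH+k\mI\preceq(1+\theta)\mH$,
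\begin{equation}\label{eq:pivots}
d_i\le d_i^+\le(1+\theta)d_i.
\end{equation}
Fix $i$ for the next three lemmas. For $J\subseteq[n]$, let $\vv^J$ be the $i$-th update direction computed with the rows in $J$ deleted, and write $\vv^+=\vv^\emptyset$. Let $\up{z}{j}$ be $\up{x}{j}$ with its first $i$ coordinates set to zero, and define
\[
\mA^J=\lambda\mI+\sum_{j\notin J}\up{z}{j}\up{z}{j}^\T,\qquad
P_{jl}=\up{z}{j}^\T(\mA^\emptyset)^{-1}\up{z}{l},\qquad
c_j=\up{x}{j}^\T\vv^+.
\]
Since $\sum_j\up{z}{j}\up{z}{j}^\T\preceq\mA^\emptyset$, we have
\begin{equation}\label{eq:sums}
\sum_{j=1}^nP_{jl}^2\le P_{ll}\le\frac1\lambda,\qquad\text{and also}\qquad\sum_{j=1}^nc_j^2\le d_i^+.
\end{equation}

The deleted points all influence one another's residuals. The first lemma shows that, in a suitable order, only the influence of earlier points has to be tracked.

\begin{lemma}\label{lem:order}
Put $\gamma=(1+\theta)\sqrt{d_i^+/\lambda}$. Every $J\subseteq[n]$ of size $k$ has an ordering $\prec$ such that, for all $j\in J$,
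\[
\big|\up{x}{j}^\T(\vv^J-\vv^+)\big|\le\theta|c_j|+\gamma\sum_{l\in J,\ l\prec j}|P_{jl}|.
\]
\end{lemma}

\begin{proof}
Let $y_j=\up{x}{j}^\T\vv^J$. Deleting rows can only decrease the minimum that defines $d_i^+$. Hence $\lambda\|\vv^J\|^2\le d_i^+$ and $|y_j|\le\sqrt{d_i^+/\lambda}$. Subtracting the normal equations for $\vv^J$ and $\vv^+$ gives $\mA^\emptyset(\vv^J-\vv^+)=\sum_{l\in J}y_l\up{z}{l}$. The first $i$ coordinates of $\vv^J-\vv^+$ vanish, so
\begin{equation}\label{eq:system}
y_j=c_j+\sum_{l\in J}P_{jl}y_l.
\end{equation}

We list the elements of $J$ one at a time. Let $K\ne\emptyset$ be the set not yet listed, and put $p_j=\sum_{l\in J\setminus K}P_{jl}y_l$ for $j\in K$. Restricted to $K$, \eqref{eq:system} reads $(\mI-\mP_{KK})\bm y_K=\bm c_K+\bm p_K$. By the Woodbury identity, the entries of $(\mI-\mP_{KK})^{-1}-\mI$ are $\up{z}{j}^\T(\mA^K)^{-1}\up{z}{l}$, and these have absolute value at most $1/\lambda$. List next an index $j\in K$ that maximizes $|c_j+p_j|$. For this index,
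\[
|y_j-c_j-p_j|\le\frac{|K|}{\lambda}|c_j+p_j|\le\theta|c_j+p_j|.
\]
Thus $|y_j-c_j|\le\theta|c_j|+(1+\theta)|p_j|$, and the bound on $|y_l|$ finishes the proof.
\end{proof}

The next lemma is the leave-$k$-out inequality. It is deterministic.

\begin{lemma}\label{lem:forest}
For $\vu\in\R^N$, put $B(\vu)=\|\mX^+(\vv^+-\vu)\|+(2\theta+\theta^2)\sqrt{d_i^+}$. Then
\[
\sum_{\substack{j_1,\dots,j_k\in[n]\\ \text{distinct}}}\ \prod_{s=1}^k\Big|\up{x}{j_s}^\T\big(\vv^{\{j_1,\dots,j_k\}}-\vu\big)\Big|^2\le B(\vu)^{2k}.
\]
\end{lemma}

\begin{proof}
Define $\bm b\in\R^n$ by $b_j=|\up{x}{j}^\T(\vv^+-\vu)|+\theta|c_j|$. Call $f:[k]\to\{0\}\cup[k]$ a \emph{forest} if iterating $f$ from any point reaches $0$. Its roots are the points with $f(s)=0$, and $\rho(f)$ denotes their number. For $\bm j\in[n]^k$ set
\[
W_f(\bm j)=\prod_{s:f(s)=0}b_{j_s}\prod_{s:f(s)\ne0}\gamma|P_{j_sj_{f(s)}}|.
\]
Fix a tuple $\bm j$ of distinct indices, with underlying set $J$. By Lemma~\ref{lem:order},
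\[
\prod_{j\in J}\big|\up{x}{j}^\T(\vv^J-\vu)\big|
\le\prod_{j\in J}\Big(b_j+\gamma\sum_{l\prec j}|P_{jl}|\Big)
\le\sum_{f\text{ forest}}W_f(\bm j).
\]
Indeed, each term in the expansion of the middle product makes every index either a root or the child of an earlier index, and different terms give different forests. The right side no longer refers to the ordering, which depended on $J$.

For a fixed forest, sum $W_f(\bm j)^2$ over all $\bm j\in[n]^k$, taking each child before its parent. By \eqref{eq:sums}, the sum at a non-root contributes at most $\gamma^2/\lambda$, whatever the index of its parent. The sum at a root contributes $\|\bm b\|^2$. Hence
\[
\|W_f\|_{\ell^2([n]^k)}\le\|\bm b\|^{\rho(f)}(\gamma/\sqrt\lambda)^{k-\rho(f)}.
\]
The sum of the right side over \emph{all} maps $f:[k]\to\{0\}\cup[k]$ equals $(\|\bm b\|+k\gamma/\sqrt\lambda)^k$. By the triangle inequality in $\ell^2$, this bounds the square root of the sum in the lemma. Finally,
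\[
\|\bm b\|\le\|\mX^+(\vv^+-\vu)\|+\theta\sqrt{d_i^+},\qquad
k\gamma/\sqrt\lambda=\theta(1+\theta)\sqrt{d_i^+}.\qedhere
\]
\end{proof}

From now on, all $n$ rows are i.i.d.\ copies of $\vx$.

\begin{lemma}\label{lem:exch}
Let $\vu$ be deterministic. Suppose $0\le\Phi\le\Phi^+$, where $\Phi$ is a function of $\mX$ and $\Phi^+$ is a symmetric function of the rows of $\mX^+$. Then
\[
\ev\big[\Phi\,\|\up{v}{i}-\vu\|_{\mM}^{2k}\big]\le\ev\big[\Phi^+B(\vu)^{2k}\big].
\]
\end{lemma}

\begin{proof}
By independence, the left side equals $m^k\,\ev\big[\Phi\prod_{s=1}^k|\up{x}{m+s}^\T(\up{v}{i}-\vu)|^2\big]$. Replace $\Phi$ by $\Phi^+$, and note that $\up{v}{i}=\vv^{\{m+1,\dots,n\}}$. By exchangeability, the resulting expectation is unchanged if $(m+1,\dots,n)$ is replaced by any tuple of $k$ distinct indices. There are $n!/m!\ge m^k$ such tuples, so Lemma~\ref{lem:forest} gives the claim.
\end{proof}

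\begin{proof}[Proof of \eqref{eq:ratio}]
Jensen's inequality with the weights $d_i/D$ gives
\[
(G/D)^k\le\sum_iD^{-1}d_i^{1-k}\|\up{v}{i}\|_{\mM}^{2k}.
\]
Apply Lemma~\ref{lem:exch} to the $i$-th term with $\vu=0$ and $\Phi=D^{-1}d_i^{1-k}$. By \eqref{eq:pivots} we may take $\Phi^+=(1+\theta)^k(D^+)^{-1}(d_i^+)^{1-k}$. Since $B(0)\le(1+\theta)^2\sqrt{d_i^+}$,
\[
\ev(G/D)^k\le(1+\theta)^{5k}\,\ev\sum_i\frac{d_i^+}{D^+}=(1+\theta)^{5k}.\qedhere
\]
\end{proof}

To obtain a factor $1+O(\theta)$ with high probability, we compare with the population problem. Let $\bv^{(i)}$, $\bar d_i$ and $\bar D$ be defined from the deterministic matrix $\bar{\mH}=\mM+\lambda\mI$, and put $\up{g}{i}=\up{v}{i}-\bv^{(i)}$.

\begin{lemma}\label{lem:excess}
If $\theta\le1$, then $\big\|\,\|\up{g}{i}\|_{\mH}^2\big\|_{L^k}\le8\theta\bar d_i$ and $\big\|\,\|\up{g}{i}\|_{\mM}^2\big\|_{L^k}\le72\theta\bar d_i$.
\end{lemma}

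\begin{proof}
We drop the index $i$. A sum $S$ of independent variables with values in $[0,b]$ satisfies $\ev S^{l+1}\le\ev S\cdot\ev(S+b)^l$ for each integer $l\ge0$. By induction, $\|S\|_{L^k}\le\ev S+(k-1)b$. Apply this to $S=\|\mX\bv\|^2$, whose terms are at most $\|\bv\|^2\le\bar d/\lambda$. Adding the constant $\lambda\|\bv\|^2$ gives
\begin{equation}\label{eq:popenergy}
\big\|\,\|\bv\|_{\mH}^2\big\|_{L^k}\le(1+\theta)\bar d\le2\bar d.
\end{equation}

The optimality conditions give $\vg^\T\mH\vv=\vg^\T\bar{\mH}\bv=0$, so $\|\vg\|_{\mH}^2=-\vg^\T(\mH-\bar{\mH})\bv$. As $\lambda\|\vg\|^2\le\|\vg\|_{\mH}^2$, it follows that
\[
\|\vg\|_{\mH}^2\le\|(\mH-\bar{\mH})\bv\|^2/\lambda.
\]
The vector $(\mH-\bar{\mH})\bv$ is the centered sum of the independent vectors $\up{y}{j}=(\up{x}{j}^\T\bv)\up{x}{j}$, $j\le m$, and $\sum_j\|\up{y}{j}\|^2\le S$. For independent random signs $\sigma_j$ we have
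\[
\ev_\sigma\Big\|\sum_j\sigma_j\up{y}{j}\Big\|^{2k}\le k^k\Big(\sum_j\|\up{y}{j}\|^2\Big)^k.
\]
This is Khintchine's inequality in each coordinate, with constant $(2k-1)!!\le k^k$, followed by Minkowski's inequality. Symmetrization and \eqref{eq:popenergy} now give $\big\|\,\|(\mH-\bar{\mH})\bv\|^2\big\|_{L^k}\le4k\|S\|_{L^k}\le8k\bar d$. This proves the first bound.

Next, $d^+\le\|\bv\|_{\mH^+}^2\le\|\bv\|_{\mH}^2+\theta\bar d$, so $\|d^+\|_{L^k}\le3\bar d$. By \eqref{eq:orth} and $d^+\ge d$,
\[
\|\mX^+(\vv^+-\bv)\|^2\le\|\bv\|_{\mH^+}^2-d^+\le\|\bv\|_{\mH}^2+\theta\bar d-d=\|\vg\|_{\mH}^2+\theta\bar d.
\]
Lemma~\ref{lem:exch} with $\vu=\bv$ and $\Phi=\Phi^+=1$ then yields
\[
\big\|\,\|\vg\|_{\mM}^2\big\|_{L^k}\le\|B(\bv)^2\|_{L^k}\le2\cdot9\theta\bar d+2(3\theta)^2\cdot3\bar d\le72\theta\bar d.\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:free}]
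Take $k=\lceil\log(2/\epsilon)\rceil$. By \eqref{eq:ratio} and Markov's inequality, $G\le e(1+\theta)^5D$ with probability at least $1-e^{-k}$. If $\theta\ge1/400$, then $e^{1/5}(1+\theta)\le1+90\theta$ and we are done. It remains to obtain the factor $(1+90\theta)^5$ when $\theta\le1/400$.

Define
\[
\Xi=\sum_i\big(\|\up{g}{i}\|_{\mM}^2+3\|\up{g}{i}\|_{\mH}^2\big),\qquad
\Delta=\bar D-\sum_i\|\bv^{(i)}\|_{\mH}^2,\qquad
F=\sum_i\|\bv^{(i)}\|^2\le\frac{\bar D}{\lambda}.
\]
Lemma~\ref{lem:excess} gives $\|\Xi\|_{L^k}\le96\theta\bar D$. Also $\Delta=\sum_{j\le m}(\ev\xi_j-\xi_j)$, where the variables $\xi_j=\sum_i|\up{x}{j}^\T\bv^{(i)}|^2$ are independent, lie in $[0,F]$, and satisfy $\sum_j\ev\xi_j^2\le F\bar D$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\ev e^{s\Delta}\le\exp(s^2F\bar D/2)$ for $s\ge0$. Since $96e<261$, the Markov and Chernoff bounds show that, with probability at least $1-2e^{-k}$,
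\begin{equation}\label{eq:event}
\Xi\le261\theta\bar D,\qquad
\Delta\le\sqrt{2kF\bar D}\le\min\Big\{\frac{\lambda F}{2}+\theta\bar D,\ \sqrt{2\theta}\,\bar D\Big\}.
\end{equation}

We work on this event. By \eqref{eq:orth},
\begin{equation}\label{eq:Dbar}
\bar D=D+\sum_i\|\up{g}{i}\|_{\mH}^2+\Delta\le D+\big(87\theta+\sqrt{2\theta}\big)\bar D,
\end{equation}
so $\bar D\le\frac32D$. Applying \eqref{eq:orth} to $\bar{\mH}$ and using $\|\up{v}{i}\|^2\ge\frac12\|\bv^{(i)}\|^2-\|\up{g}{i}\|^2$, we find
\begin{align*}
\|\up{v}{i}\|_{\mM}^2
&=\bar d_i+\|\up{g}{i}\|_{\mM}^2+\lambda\|\up{g}{i}\|^2-\lambda\|\up{v}{i}\|^2\\
&\le\bar d_i+\|\up{g}{i}\|_{\mM}^2+2\|\up{g}{i}\|_{\mH}^2-\tfrac\lambda2\|\bv^{(i)}\|^2.
\end{align*}
Sum over $i$ and substitute the equality in \eqref{eq:Dbar}. The negative term absorbs the leading part of $\Delta$:
\[
G\le D+\Xi+\Delta-\frac{\lambda F}{2}\le D+262\theta\bar D\le(1+393\theta)D\le(1+90\theta)^5D.
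\]
Finally, \eqref{eq:free} follows from $\ev_\alpha\|\vr\|_{\mM}^2\le\delta^2G/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Here $\theta=k/\lambda\le1/400$, so \eqref{eq:event} holds with probability at least $1-2e^{-k}$. Condition on such an $\mX$. By \eqref{eq:Dbar} and $\bar D\le\frac32D$, we have $\bar D\le(1+9\sqrt\theta)D$. Write $\vr=\sum_i\alpha_i\bv^{(i)}+\sum_i\alpha_i\up{g}{i}$. Since $\mM\preceq\bar{\mH}$, \eqref{eq:orth} gives $\|\sum_i\alpha_i\bv^{(i)}\|_{\mM}^2\le\delta^2\bar D$.

Theorem 3.5 of \citet{pinelis} states that a Hilbert space martingale started at zero, with increments of norm at most $b_i$, reaches norm $y$ with probability at most $2\exp(-y^2/(2\sum_ib_i^2))$. Thus, with probability at least $1-2e^{-k}$ over the rounding,
\[
\Big\|\sum_i\alpha_i\up{g}{i}\Big\|_{\mM}^2\le2k\delta^2\,\Xi\le522k\theta\delta^2\bar D.
\]
By the triangle inequality, $\|\vr\|_{\mM}^2\le(1+23\sqrt{k\theta})^2(1+9\sqrt\theta)\delta^2D$. The claim follows because $\sqrt\theta\le\sqrt{k\theta}=k/\sqrt\lambda$ and $4e^{-k}\le\epsilon$.
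\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

The distribution will have $p$ rare directions, exactly one of which is absent from the sample with constant probability. The first $2p$ rounding steps detect which one it is. The resulting update then makes every later rounding error point along that direction.

\begin{proof}
By scaling, take $R=\delta=1$. Put $n=p^{10}$, and let $\up{s}{1},\dots,\up{s}{p}\in\{\pm1\}^n$ be the rows of a $p\times p$ Hadamard matrix, each repeated $n/p$ times. The vectors $\up{h}{j}=\up{s}{j}/\sqrt n$ are orthonormal. For $l\ne j$, every initial partial sum of the inner product $\up{s}{l}^\T\up{s}{j}$ has absolute value at most $p$. Write vectors of $\R^N$, in the order of quantization, as $\vu=(\bm a,\bm b,\vz)\in\R^p\times\R^p\times\R^n$.

\paragraph{The distribution.}
Let $\up{f}{1},\dots,\up{f}{2p}$ be the vectors
\[
\sqrt\lambda\,\big(p^4\up{e}{j},\,0,\,p^{-3}\up{h}{j}\big)\quad\text{and}\quad
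\sqrt\lambda\,\big(0,\,p^4\up{e}{j},\,p^{-3}\up{h}{j}\big),\qquad j\in[p].
\]
Let $\vx$ equal each $(0,0,\up{h}{j})$ with probability $(\log p)/m$. With the remaining probability, let $\vx=\sqrt{2p/m}\,\up{f}{l}$ for a uniformly chosen $l$. Then $\rank\mS\le3p$, and $\|\vx\|\le1$ for large $m$.

As $m\to\infty$, the counts of the $p$ rare vectors converge in law to independent Poisson variables $Z_1,\dots,Z_p$ of mean $\log p$. The contribution of the other rows to $\mX^\T\mX$ converges in probability to $\sum_l\up{f}{l}\up{f}{l}^\T$. So $\mH$ converges in law to the matrix $\mH^Z$ given by
\begin{equation}\label{eq:form}
\lambda^{-1}\|\vu\|_{\mH^Z}^2=K(\|\bm a\|^2+\|\bm b\|^2)+2p\sum_j(\bm a_j+\bm b_j)\up{h}{j}^\T\vz+\vz^\T(\mI+\mC)\vz,
\end{equation}
where
\[
K=1+p^8,\qquad \mC=\sum_l(2p^{-6}+Z_l/\lambda)\up{h}{l}\up{h}{l}^\T.
\]
Put $T=\tr\mC$. Call $Z$ \emph{good} if exactly one $Z_j$ vanishes and $1+T\le p^{3/2}$. The first condition has probability $(1-1/p)^{p-1}\ge1/e$, and $\ev T\le1+p^{5/4}\log p$. By Markov's inequality, $Z$ is good with probability at least $0.35$ once $p\ge p_0$.

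Define the decreasing function $\omega(y)=p^2/\big(K(1+2p^{-6}+y/\lambda)\big)$, which takes values in $(0,1/4)$ for $y\ge0$. Set
\[
\beta=\frac{1-\omega(1/2)}{2},\qquad \vw=\big(-\beta\bm1,\ \beta\bm1,\ \tfrac12\bm1\big).
\]
We run OPTQ with the matrix $\mH^Z$ for a good $Z$, and let $j_*$ be the index with $Z_{j_*}=0$. Recall that $\up{w}{i}-\vw$ minimizes \eqref{eq:form} given the errors in the earlier coordinates.

\paragraph{The first $2p$ steps.}
Minimizing \eqref{eq:form} over $\vz$ leaves
\[
K\sum_j\big[\bm a_j^2+\bm b_j^2-\omega(Z_j)(\bm a_j+\bm b_j)^2\big],
\]
which separates over $j$. In the first block every working value is therefore $-\beta\in(-1/2,0)$. It is rounded to $0$, so the error is $\bm a_j=\beta$. Given this, the minimizing $\bm b_j$ is $\beta\omega(Z_j)/(1-\omega(Z_j))$. The $j$-th working value in the second block is thus
\[
\frac{\beta}{1-\omega(Z_j)}=\frac12\cdot\frac{1-\omega(1/2)}{1-\omega(Z_j)}.
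\]
This lies in $(1/2,1)$ if $Z_j=0$ and in $(0,1/2)$ if $Z_j\ge1$. The final errors therefore satisfy $\bm a_j+\bm b_j=1$ for $j=j_*$, and $\bm a_j+\bm b_j=0$ otherwise.

\paragraph{The last $n$ steps.}
Put $\bm s=\up{s}{j_*}$ and $\gamma=p^{-4}$. Up to a constant, the objective is now $2\gamma\bm s^\T\vz+\vz^\T(\mI+\mC)\vz$. We show by induction that the final error in this block is $-\bm s/2$.

Suppose this holds in the coordinates before $i$, and let $\hat\vz$ be the minimizer with those coordinates fixed. Let $\vz^0$ agree with $-\bm s/2$ before $i$ and with $-\gamma\bm s$ from $i$ onward. If $\mC'$ is the principal submatrix of $\mC$ on the indices $\ge i$, the normal equations give
\[
(\mI+\mC')(\hat\vz-\vz^0)_{\ge i}=-(\mC\vz^0)_{\ge i}.
\]
We have $|\bm s^\T\vz^0|\le n/2$. For $l\ne j_*$, orthogonality and the bound on partial sums give $|\up{s}{l}^\T\vz^0|\le p$. Since $Z_{j_*}=0$,
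\[
\|\mC\vz^0\|_\infty\le p^{-6}+Tp/n\le p^{-6}+p^{-15/2}.
\]
The matrix $\mI-(\mI+\mC')^{-1}$ lies between $0$ and $\mC'$ in the Loewner order, and the diagonal entries of $\mC'$ equal $T/n$. All entries of $\mI-(\mI+\mC')^{-1}$ therefore have absolute value at most $T/n$. It follows that $(\mI+\mC')^{-1}$ has $\ell^\infty\to\ell^\infty$ norm at most $1+T\le p^{3/2}$, and
\[
|\hat\vz_i+\gamma\bm s_i|\le p^{-9/2}+p^{-6}<\gamma.
\]
So $\hat\vz_i$ has the sign of $-\bm s_i$ and $0<|\hat\vz_i|<1/2$. The working value $1/2+\hat\vz_i$ is rounded to $(1-\bm s_i)/2$, which completes the induction.

\paragraph{Finite samples.}
No tie occurred in this run, so OPTQ has the same output for every $\mH$ in a neighborhood of $\mH^Z$. Also $\tr\mH^Z=\lambda(2pK+n+T)<(1+3/p)\lambda n$, and this strict inequality persists in a neighborhood. By convergence in law, for large $m$ the following holds with probability at least $1/3$: the last block of $\vr$ is $-\up{s}{j}/2$ for some $j$, and $D\le\tr\mH\le(1+3/p)\lambda n$. On this event, the rare vector with index $j$ alone gives
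\[
\ev_{\vx}|\vx^\T\vr|^2\ge\frac{\log p}{m}\cdot\frac n4\ge\frac{\log p}{(1+3/p)\lambda}\cdot\frac{D}{4m}.\qedhere
\]
\end{proof}

\end{document}
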